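# Integrated depth for functional data: exact rates of consistency and limit distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample version of an integrated depth for functions is known to be uniformly consistent for every distribution whenever this holds for the finite-dimensional depth being integrated. In this paper the exact size of the uniform error is determined for independent, identically distributed and completely observed continuous curves in $\mathbb R^K$. For the integrated halfspace and simplicial depths, and for $K=1$ also for the modified band and Fraiman–Muniz depths, the error is shown to obey a law of the iterated logarithm with an identified constant, and to have a limit distribution at rate $\sqrt n$. Nothing is assumed about the distribution of the curves. Unless almost all marginals are point masses, the constant is positive and asymptotically exact confidence bands are obtained. The simplicial and band depth processes always have a tight Gaussian limit, whereas the halfspace depth process has no tight limit when the marginals have everywhere positive densities. These facts follow from general theorems on depths that are Lipschitz and directionally differentiable in the measure. For an arbitrary measurable depth, the known universal consistency theorems are turned into equivalences and extended to strong consistency uniform over distributions.

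**Mathematics Subject Classification.** 62G20, 62R10, 60F15, 60F17.

**Keywords and phrases.** Confidence band, functional data, integrated depth, law of the iterated logarithm, uniform central limit theorem, universal consistency.

## 1. Introduction

A sample of curves has no natural order. A common way to supply one is to measure the centrality of a curve at each point of its domain by a finite-dimensional depth $D$, and to average the result over the domain. This gives the integrated depth $FD(x;P)$ of a function $x$ with respect to a distribution $P$. The construction goes back to Fraiman and Muniz [11]. It includes the modified band depth of López-Pintado and Romo [16], its simplicial extension [18], and, for a fixed weight, the depth of Claeskens *et al.* [5].

In practice $P$ is replaced by the empirical measure $P_n$. Procedures based on the depth then depend on the uniform error

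$$\Delta_n=\sup_x|FD(x;P_n)-FD(x;P)|,$$

where $x$ runs over all continuous functions. Nagy, Gijbels, Omelka and Hlubinka ([22], Thm. 5.3) proved that $\Delta_n\to0$ almost surely for every $P$, provided that $D$ is measurable and has the same property. Nagy and Ferraty [21] added upper bounds on the rate of convergence, and also treated discontinuous, discretely observed and noisy curves. A wider family of integrated depths is studied in [23]. At a fixed function $x$, the asymptotic distribution of the integrated dual depth was found by Cuevas and Fraiman [6]. We know of no result giving the exact almost sure size of $\Delta_n$, or its limit distribution.

More is available in finite dimension. Dümbgen [7] and Arcones and Giné [1] proved uniform central limit theorems for the simplicial depth. Massé [19] studied the halfspace depth process and showed that it need not converge weakly. See [12] for laws of the iterated logarithm for depth regions, and [20] for pointwise limits of a related depth. Firpo *et al.* [10] observed that the norm of the error of an estimated value function can be directionally differentiable although the value function is not. Their result applies to the halfspace depth in $\mathbb R^K$, and we use the same idea.

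The usual route to such results is a delta method applied to a weakly convergent empirical process. For curves, the natural process is indexed by the sets $\{y:y(t)\le u\}$. By Kuelbs *et al.* [13], it fails to converge in the supremum norm even for Brownian motion. We show that this obstacle disappears for every $P$ when the supremum over $t$ is replaced by an integral. Our contributions are the following.

1. For any measurable $D$, the worst-case errors of $FD$ and of $D$ coincide at every sample size. Each of the four universal or uniform consistency properties in [22] holds for $FD$ if and only if it holds for $D$ (Theorem 4.1).
2. If $D$ is Lipschitz and directionally differentiable in the measure, in the sense of Section 2.1, then
$$\limsup_{n\to\infty}\sqrt{\frac{n}{2\log\log n}}\,\Delta_n=\sigma(P)\quad\text{a.s.},\qquad \sqrt n\,\Delta_n\xrightarrow{d}\Psi(W),$$
for a constant $\sigma(P)$, a functional $\Psi$ and a Gaussian element $W$ that we identify. This is our main result (Theorem 5.1). For the halfspace, simplicial, band and Fraiman–Muniz depths it holds for every $P$, and $\sigma(P)>0$ unless $\Delta_n=0$ almost surely (Corollary 5.2).
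3. For Lipschitz depths we give a sufficient condition for the whole depth process to have a tight weak limit. It is also necessary if $D$ is concave in the measure (Theorem 5.3).
4. For the four depths just named, and whenever $\sigma(P)>0$, we construct asymptotically exact confidence bands of any level above $1/2$ (Theorem 5.4).

For example, for Brownian motion in $\mathbb R^K$ and the halfspace depth integrated with Lebesgue measure, $\limsup_n\sqrt{n/\log\log n}\,\Delta_n=1/2$ for every $K$. Throughout, the curves are independent, identically distributed and completely observed, and the integrating measure is fixed.

Section 2 introduces the depths and the conditions on them. Section 3 develops the probabilistic tools. Consistency is treated in Section 4 and exact asymptotics in Section 5. Appendix A deals with particular depths, and Appendix B contains the proof of Theorem 3.1.

## 2. Finite-dimensional depths and their integrals

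### 2.1. Finite-dimensional depth

All random variables are defined on a complete probability space $(\Omega,\mathcal F,\mathsf P)$. For a Polish space $S$, let $\mathcal P(S)$ be the set of its Borel probability measures, with the weak topology. For $Q\in\mathcal P(S)$ we write $Qf=\int f\,dQ$, and $Q_n$ is the empirical measure of the first $n$ terms of an i.i.d. sequence from $Q$. A *direction* at $Q$ is a bounded Borel function $g$ with $Qg=0$. For small $s>0$, the measure $(1+sg)Q$ with density $1+sg$ is then a probability.

A depth is a map $D:\mathbb R^K\times\mathcal P(\mathbb R^K)\to[0,1]$. For independent $U_i\sim Q$ put $S_j(u;Q)=\mathsf P(u\in\operatorname{co}(U_1,\dots,U_j))$, where $\operatorname{co}$ is the convex hull. By the *classical depths* we mean the halfspace depth [30] and the simplicial depth [15],

$$hD(u;Q)=\inf\{Q(H):H\ni u\text{ a closed halfspace}\},\qquad sD=S_{K+1},$$

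and, for $K=1$, the band depth of order $J\ge2$ [16] and the depth used in [11],

$$D_B^J=\frac1{J-1}\sum_{j=2}^JS_j,\qquad D_{FM}(u;Q)=1-\left|\tfrac12-Q((-\infty,u])\right|.$$

For a direction $g$ at $Q$, consider the difference quotient

$$q_s(u;Q,g)=\frac{D(u;(1+sg)Q)-D(u;Q)}{s}.$$

The first two conditions below keep their labels from [22].

- **(D₄)** *Vanishing at infinity:* $D(u;Q)\to0$ as $\|u\|\to\infty$, for every $Q$.
- **(D₇)** *Measurability:* $D$ is jointly Borel measurable.
- **(D₈)** *Lipschitz continuity in the measure:* there are $L<\infty$ and a countable Vapnik–Chervonenkis (VC) class $\mathcal A$ of Borel sets such that, for all $Q,Q'$,
$$\sup_u|D(u;Q)-D(u;Q')|\le L\|Q-Q'\|_{\mathcal A},\qquad \|\nu\|_{\mathcal A}=\sup_{A\in\mathcal A}|\nu(A)|.$$
- **(D₉)** *Differentiability of the error at $Q$:* for each direction $g$, both limits
$$\dot D_Q^{\pm}(g)=\lim_{s\downarrow0}\ \sup_u\ \{\pm q_s(u;Q,g)\}$$
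exist.
- **(D₉ˢ)** *Uniform differentiability at $Q$:* for each direction $g$, $q_s(\cdot\,;Q,g)$ converges uniformly on $\mathbb R^K$ as $s\downarrow0$.

Condition (D₇) is assumed throughout. Clearly (D₉ˢ) implies (D₉). We write $q_0$ for the pointwise limit of $q_s$ when it exists. Under (D₈),

$$\sup_u|q_s(u;Q,g)-q_s(u;Q,g')|\le L\|(g-g')Q\|_{\mathcal A}\le L\|g-g'\|_{L^2(Q)}.\tag{2.1}$$

We call $D$ *concave* if $Q\mapsto D(u;Q)$ is concave for every $u$.

**Lemma 2.1.** *Let $D$ satisfy* (D₈). *Suppose that $D$ is concave, or that* (D₉ˢ) *holds at $Q$ with $q_0$ linear in $g$. Then* (D₉) *holds at $Q$, and*

$$\dot D_Q^-\text{ is convex},\qquad \dot D_Q^+(g)\le\dot D_Q^-(-g)\quad\text{for all directions }g.\tag{2.2}$$

*Proof.* If $D$ is concave, $q_s(u;Q,g)$ increases as $s\downarrow0$. Both suprema in (D₉) are therefore monotone in $s$, and they are bounded by (2.1). Also, $-q_s$ is convex in $g$ and $q_s(u;Q,g)+q_s(u;Q,-g)\le0$, which gives (2.2). In the second case $\dot D_Q^\pm(g)=\sup_u\{\pm q_0(u;Q,g)\}$, and (2.2) follows from linearity. ∎

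### 2.2. Integrated depth

Let $\mathcal C$ be the space of continuous functions $[0,1]\to\mathbb R^K$ with the uniform norm, and fix $\mu\in\mathcal P([0,1])$. For a finite signed measure $\nu$ on $\mathcal C$, let $\nu_t$ be its image under $y\mapsto y(t)$. The curves $X,X_1,X_2,\dots$ are independent with distribution $P\in\mathcal P(\mathcal C)$.

**Definition 2.2.** The integrated depth based on $D$, and its uniform error, are

$$FD(x;P)=\int_0^1D(x(t);P_t)\,d\mu(t),\qquad \Delta_n=\sup_{x\in\mathcal C}|FD(x;P_n)-FD(x;P)|.$$

The map $(t,u,P)\mapsto D(u;P_t)$ is Borel by ([22], Thm. 3.1). The supremum of a Borel function on a product of Polish spaces over one variable is universally measurable ([2], Prop. 7.47). These two facts justify the integrals and the uses of Fubini's theorem below.

The next lemma is a version of the classical interchange of supremum and integral (*cf.* [26], Thm. 14.60). The passage to continuous functions follows ([22], Thm. 4.6).

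**Lemma 2.3.** *For every bounded Borel function $\phi:[0,1]\times\mathbb R^K\to\mathbb R$,*

$$\sup_{x\in\mathcal C}\int\phi(t,x(t))\,d\mu(t)=\int\sup_u\phi(t,u)\,d\mu(t).$$

*Proof.* The inequality $\le$ is clear. For $\epsilon>0$ there is a universally measurable $z$ with $\phi(t,z(t))\ge\sup_u\phi(t,u)-\epsilon$ for all $t$ ([2], Prop. 7.50). By the theorems of Lusin and Tietze, some $x\in\mathcal C$ agrees with $z$ outside a set of $\mu$-measure less than $\epsilon$. Its integral is within $\epsilon(1+2\sup|\phi|)$ of the right-hand side. ∎

For fixed $P$ and any $P'\in\mathcal P(\mathcal C)$ we obtain

$$\Lambda^\pm(P'):=\sup_{x\in\mathcal C}\pm\{FD(x;P')-FD(x;P)\}=\int\sup_u\pm\{D(u;P'_t)-D(u;P_t)\}\,d\mu(t).\tag{2.3}$$

With $\Lambda=\max(\Lambda^+,\Lambda^-)$ we have $\Delta_n=\Lambda(P_n)$.

## 3. Approximation of the empirical measure

In this section $P\in\mathcal P(\mathcal C)$ is arbitrary, $\mathcal A$ is a countable VC class of Borel sets, and $a_n=\sqrt{2\log\log n/n}$ for $n\ge3$. We work with the seminorm

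$$\|\nu\|_\mu=\int\|\nu_t\|_{\mathcal A}\,d\mu(t).$$

Let $\mathbb H=\{h\in L^2(P):Ph=0\}$, with norm $\|\cdot\|_2$ and closed unit ball $\mathbb U$. For $h\in\mathbb H$ put $\|h\|_\mu=\|hP\|_\mu$. An indicator has variance at most $1/4$, so $\|h\|_\mu\le\|h\|_2/2$.

Choose successively finer finite Borel partitions $\pi_m$ of $\mathcal C$ that together generate its Borel sets. Let $E_m$ be conditional expectation under $P$ given $\pi_m$, and let $\mathbb H_m=E_m\mathbb H$. Take an orthonormal basis $(e_j)$ of $\mathbb H$ whose first $d_m$ elements span $\mathbb H_m$, for every $m$. Define

$$\xi_{n,m}=\sum_{j\le d_m}(P_ne_j)e_j,\qquad P_n^m=(1+\xi_{n,m})P.$$

We discard the null event that an observation falls in a $P$-null cell. Then $P_n^mf=P_nE_mf$ for bounded Borel $f$. In other words, $P_n^m$ is the probability measure $\sum_BP_n(B)P(\cdot\mid B)$, the sum being over the non-null cells of $\pi_m$.

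Approximation by conditional expectations is a classical device for limit theorems in Banach spaces; see ([14], Chaps. 8 and 10). The next theorem shows that it succeeds in $\|\cdot\|_\mu$ with no condition on $P$. It is proved in Appendix B.

**Theorem 3.1.** *The following statements hold for every $P\in\mathcal P(\mathcal C)$.*

(i) *There is $M<\infty$, depending only on $\mathcal A$, such that $\mathsf P(\sqrt n\|P_n-P\|_\mu>M+\lambda)\le e^{-2\lambda^2}$ for all $n$ and $\lambda>0$.*

(ii) *The numbers $\varepsilon_m=\limsup_n\sqrt n\,\mathrm E\|P_n-P_n^m\|_\mu$ tend to zero.*

(iii) *There are numbers $\rho_m\to0$ such that $\|h-E_mh\|_\mu\le\rho_m\|h\|_2$ for all $h\in\mathbb H$, and*

$$\limsup_n\|P_n-P_n^m\|_\mu/a_n\le2\rho_m\quad\text{a.s.}$$

Let $\mathbb B$ be the separable Banach space obtained by completing $\mathbb H$ under $\|\cdot\|_\mu$, after identifying elements at distance zero. By (iii), the canonical map $\mathbb H\to\mathbb B$ is a norm limit of operators of finite rank. As $\mathbb U$ is weakly compact in $\mathbb H$, its image is compact in $\mathbb B$.

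Let $N_j$ be independent standard normal variables and put $W_m=\sum_{j\le d_m}N_je_j$. The central limit theorem gives $\sqrt n\,\xi_{n,m}\to W_m$ in distribution, jointly for finitely many $m$. Hence

$$\mathrm E\|W_m-W_{m'}\|_\mu\le\liminf_n\sqrt n\,\mathrm E\|P_n^m-P_n^{m'}\|_\mu\le\varepsilon_m+\varepsilon_{m'}.$$

Thus $W_m$ converges in mean to a centred Gaussian element

$$W=\sum_jN_je_j$$

of $\mathbb B$. The remainder $W-W_m$ is independent of $N_1,\dots,N_{d_m}$ and tends to zero, and $\bigcup_m\mathbb H_m$ is dense. It follows that $W$ gives positive probability to every nonempty open subset of $\mathbb B$.

We can now prove a form of the directional delta method of Shapiro [29] and Dümbgen [8] suited to our setting. Weak convergence $\rightsquigarrow$ is understood with outer expectations, as in [31].

**Theorem 3.2.** *Let $T$ map $\mathcal P(\mathcal C)$ into a Banach space, with $\|T(P')-T(P'')\|\le L\|P'-P''\|_\mu$ for all $P',P''$. Suppose that*

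$$\dot T(h)=\lim_{s\downarrow0}\frac{T((1+sh)P)-T(P)}s$$

*exists in norm for every direction $h$ at $P$. Then $\dot T$ extends to a positively homogeneous $L$-Lipschitz map on $\mathbb B$, and:*

(i) *$\sqrt n\,(T(P_n)-T(P))\rightsquigarrow\dot T(W)$;*

(ii) *almost surely, the sequence $(T(P_n)-T(P))/a_n$ is relatively compact and its set of limit points is $\dot T(\mathbb U)$.*

*Proof.* The difference quotients are $L$-Lipschitz in $h$ for $\|\cdot\|_\mu$, and so is their positively homogeneous limit. Directions are dense in $\mathbb B$, which gives the extension. The common Lipschitz bound also makes the convergence uniform on bounded subsets of the finite-dimensional space $\mathbb H_m$. Consequently, if $s_n\to0$ and $\xi_{n,m}/s_n$ is bounded in $\mathbb H_m$, in probability or almost surely, then in the same sense

$$\left\|\frac{T(P_n)-T(P)}{s_n}-\dot T\Big(\frac{\xi_{n,m}}{s_n}\Big)\right\|\le\frac{L\|P_n-P_n^m\|_\mu}{s_n}+o(1).\tag{3.1}$$

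Take $s_n=n^{-1/2}$. For a bounded $1$-Lipschitz function $f$, (3.1) gives

$$\limsup_n\left|\mathrm E^*f\big(\sqrt n(T(P_n)-T(P))\big)-\mathrm Ef(\dot T(W))\right|\le L\varepsilon_m+L\,\mathrm E\|W-W_m\|_\mu.$$

Letting $m\to\infty$ proves (i), by the portmanteau theorem ([31], Thm. 1.3.4).

Now take $s_n=a_n$ and put $Y_n=(T(P_n)-T(P))/a_n$. The vector $(e_j(X))_{j\le d_m}$ is centred and has identity covariance. By the multivariate law of the iterated logarithm ([9], Lem. 2), almost surely and for all $m$, the sequence $\xi_{n,m}/a_n$ is bounded with limit set $\mathbb U\cap\mathbb H_m$. From (3.1) and Theorem 3.1(iii) we get, on a single event of probability one,

$$\limsup_n\operatorname{dist}(Y_n,\dot T(\mathbb U))\le2L\rho_m,\qquad \liminf_n\|Y_n-\dot T(h)\|\le3L\rho_m\quad(h\in\mathbb U).$$

For the second bound we used that $E_mh\in\mathbb U\cap\mathbb H_m$. Since $\rho_m\to0$ and $\dot T(\mathbb U)$ is compact, (ii) follows. ∎

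## 4. Consistency and worst-case rates

In this section only (D₇) is assumed. Following [22], we say that $FD$ satisfies

- (sC₁) at $P$ if $\Delta_n\to0$ almost surely;
- (sC₂) if (sC₁) holds at every $P$;
- (sC₃) if $\sup_P\mathsf P(\sup_{k\ge n}\Delta_k>\epsilon)\to0$ for all $\epsilon>0$.

Properties (wC₁) and (wC₂) use convergence in probability instead, and (wC₃) has $\Delta_n$ in place of $\sup_{k\ge n}\Delta_k$. The same terms apply to $D$, with the error $\delta_n(Q)=\sup_u|D(u;Q_n)-D(u;Q)|$.

Theorems 5.2 and 5.3 of [22] pass all these properties except (sC₃) from $D$ to $FD$. The following elementary result adds (sC₃) and converses, and transfers rates with no loss.

**Theorem 4.1.** *Let $FD$ be based on $D$.*

(i) *For all weights $w_n\ge0$ and every convex nondecreasing $\Phi:[0,\infty)\to[0,\infty)$, extended to $\infty$ by its limit,*

$$\sup_{P\in\mathcal P(\mathcal C)}\mathrm E\,\Phi\Big(\sup_nw_n\Delta_n\Big)=\sup_{Q\in\mathcal P(\mathbb R^K)}\mathrm E\,\Phi\Big(\sup_nw_n\delta_n(Q)\Big).$$

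(ii) *Each of* (sC₂), (sC₃), (wC₂), (wC₃) *holds for $FD$ if and only if it holds for $D$.*

(iii) *Under* (D₄), *$FD$ satisfies* (wC₁) *at $P$ if and only if $t\mapsto\mathrm E\,\delta_n(P_t)$ tends to zero in $\mu$-measure.*

*Proof.* Compute $\delta_n(P_t)$ from $X_1(t),\dots,X_n(t)$. Then $\Delta_n\le\int\delta_n(P_t)\,d\mu(t)$. Jensen's inequality and Fubini's theorem give

$$\mathrm E\,\Phi\Big(\sup_nw_n\Delta_n\Big)\le\int\mathrm E\,\Phi\Big(\sup_nw_n\delta_n(P_t)\Big)\,d\mu(t).$$

If the $X_i$ are constant curves with values drawn from $Q$, then $\Delta_n=\delta_n(Q)$ for all $n$, as is seen by taking $x$ constant. This proves (i) and the necessity in (ii).

All errors are bounded by one, so (sC₃) and (wC₃) are equivalent to uniform convergence of the corresponding expectations. Their transfer follows from (i) with $\Phi(z)=z$ and $w_k=1\{k\ge n\}$ or $w_k=1\{k=n\}$. The transfer of (sC₂) and (wC₂) is the result of [22] quoted above.

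Under (D₄), both integrands in (2.3) are nonnegative. Therefore

$$\Delta_n\le\int\delta_n(P_t)\,d\mu(t)\le\Lambda^+(P_n)+\Lambda^-(P_n)\le2\Delta_n.$$

Taking expectations proves (iii). ∎

## 5. Exact asymptotics

### 5.1. The uniform error

For a direction $h$ at $P$, let $h_t(u)=\mathrm E[h(X)\mid X(t)=u]$, in a version bounded by $\sup|h|$. Then $h_t$ is a direction at $P_t$, and $((1+sh)P)_t=(1+sh_t)P_t$. In particular, $q_s(u;P_t,h_t)$ is Borel in $(t,u)$, whichever versions are chosen. Our main result follows.

**Theorem 5.1.** *Let $P\in\mathcal P(\mathcal C)$. Let $D$ satisfy* (D₈), *and* (D₉) *at $P_t$ for $\mu$-almost all $t$. Then the functionals*

$$\Psi^\pm(h)=\int\dot D^\pm_{P_t}(h_t)\,d\mu(t),\qquad\Psi=\max(\Psi^+,\Psi^-),$$

*extend to positively homogeneous $L$-Lipschitz functionals on $\mathbb B$, and the following holds.*

(i) *Almost surely,*

$$\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\;\Delta_n=\sigma(P):=\max_{h\in\mathbb U}\Psi(h)\le\frac L2,$$

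*and the set of limit points of this sequence is $[0,\sigma(P)]$.*

(ii) *$\sqrt n\,\Delta_n\to\Psi(W)$ in distribution, with convergence of all moments.*

(iii) *The distribution of $\Psi(W)$ has no atom in $(0,\infty)$.*

*Proof.* By (D₈),

$$\sup_x|FD(x;P')-FD(x;P'')|\le L\|P'-P''\|_\mu.\tag{5.1}$$

Hence $\Lambda^+$, $\Lambda^-$ and $\Lambda$ are $L$-Lipschitz. They vanish at $P$. For a direction $h$, (2.3), (2.1) and dominated convergence give

$$\frac{\Lambda^\pm((1+sh)P)}s=\int\sup_u\{\pm q_s(u;P_t,h_t)\}\,d\mu(t)\xrightarrow[s\downarrow0]{}\Psi^\pm(h).$$

Thus Theorem 3.2 applies to $\Lambda^\pm$ and $\Lambda$, with derivatives $\Psi^\pm$ and $\Psi$.

Since $\Lambda\ge0$, we have $0\le\Psi(h)\le L\|h\|_\mu\le L\|h\|_2/2$. By homogeneity, $\Psi(\mathbb U)=[0,\sigma(P)]$. As $\Delta_n=\Lambda(P_n)$, this proves (i) and the convergence in distribution in (ii). By (5.1) and Theorem 3.1(i), every power of $\sqrt n\,\Delta_n$ is uniformly integrable, so the moments converge.

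For (iii) we may assume $\mathbb H\ne\{0\}$. Fix $c>0$ and $m$ with $d_m\ge1$. Write $W=r\theta+R$, where $r=\|W_m\|_2$, $\theta=W_m/r$ and $R=W-W_m$. These three variables are independent, and $r$ has a density. Fix $\theta$ and $R$ with $L\|R\|_\mu<c$. If $\Psi(r\theta+R)=c$ and $\gamma>1$, then

$$\Psi(\gamma r\theta+R)\ge\Psi(\gamma r\theta+\gamma R)-L(\gamma-1)\|R\|_\mu=\gamma c-L(\gamma-1)\|R\|_\mu>c.$$

So at most one $r>0$ gives the value $c$. Therefore $\mathsf P(\Psi(W)=c)\le\mathsf P(L\|W-W_m\|_\mu\ge c)$, which tends to zero as $m\to\infty$. ∎

By Lemma 2.1, the theorem holds at every $P$ for any concave depth satisfying (D₈). For the classical depths there is the following dichotomy.

**Corollary 5.2.** *Let $D$ be one of $hD$, $sD$, $D_B^J$, $D_{FM}$. Then the conclusions of Theorem 5.1 hold for every $\mu$ and every $P\in\mathcal P(\mathcal C)$. If $P_t$ is a point mass for $\mu$-almost all $t$, then $\Delta_n=0$ almost surely. In every other case $\sigma(P)>0$.*

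*Proof.* Combine Theorems A.1, A.4, A.5 and A.7. ∎

The constant $\sigma(P)$ is expressed through variances in Theorems A.1 and A.4. It depends on the joint behaviour of the curves at different times, as Example A.2 shows.

### 5.2. The depth process

Let $Z_n=\sqrt n\,(FD(\cdot\,;P_n)-FD(\cdot\,;P))$, an element of the space $\ell^\infty(\mathcal C)$ of bounded functions with the supremum norm.

**Theorem 5.3.** *Let $P\in\mathcal P(\mathcal C)$ and let $D$ satisfy* (D₈).

(i) *Suppose that* (D₉ˢ) *holds at $P_t$ for $\mu$-almost all $t$. Then*

$$\Gamma(h)(x)=\int q_0(x(t);P_t,h_t)\,d\mu(t)\tag{5.2}$$

*extends to a Lipschitz map $\Gamma:\mathbb B\to\ell^\infty(\mathcal C)$, and $Z_n\rightsquigarrow\Gamma(W)$. The limit is tight, and it is centred Gaussian if $q_0$ is linear in the direction. Almost surely, $Z_n/\sqrt{2\log\log n}$ is relatively compact with limit set $\Gamma(\mathbb U)$.*

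(ii) *Conversely, if $D$ is concave and $Z_n$ converges weakly to a tight limit, then* (D₉ˢ) *holds at $P_t$ for $\mu$-almost all $t$.*

*Proof.* Define $\Gamma_s(h)$ by (5.2) with $q_s$ in place of $q_0$. This is the difference quotient of $T(P')=FD(\cdot\,;P')$.

*Part (i).* By dominated convergence,

$$\|\Gamma_s(h)-\Gamma(h)\|\le\int\sup_u|q_s-q_0|(u;P_t,h_t)\,d\mu(t)\to0.$$

In view of (5.1), Theorem 3.2 applies. A continuous image of $W$ is tight, and a continuous linear image is centred Gaussian.

*Part (ii).* By concavity, $q_s$ increases pointwise to a limit $q_0$. So (5.2) makes sense, and $\Gamma_s(h)$ increases pointwise to $\Gamma(h)$. By Lemma 2.3 and dominated convergence,

$$\kappa(h):=\lim_{s\downarrow0}\|\Gamma(h)-\Gamma_s(h)\|=\int\kappa_t(h)\,d\mu(t),\qquad\kappa_t(h)=\lim_{s\downarrow0}\sup_u(q_0-q_s)(u;P_t,h_t).$$

The functional $\kappa$ is $2L$-Lipschitz and extends to $\mathbb B$. We show that it vanishes.

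Let $\mathbb K\subset\ell^\infty(\mathcal C)$ be compact and nonempty, and let $d=\liminf_{s\downarrow0}\operatorname{dist}(\Gamma_s(h),\mathbb K)$. There are $s_k\downarrow0$ and $z\in\mathbb K$ with $\|\Gamma_{s_k}(h)-z\|\to d$. Pointwise convergence gives $\|\Gamma(h)-z\|\le d$, whence $\kappa(h)\le2d$. Thus the functions

$$h\mapsto\big(\kappa(h)/2-\operatorname{dist}(\Gamma_s(h),\mathbb K)\big)_+$$

tend to zero pointwise. They have a common Lipschitz constant, so the convergence is uniform on bounded subsets of $\mathbb H_m$. Taking $s=n^{-1/2}$ and $h=\sqrt n\,\xi_{n,m}$, and using (5.1), we obtain

$$\operatorname{dist}(Z_n,\mathbb K)\ge\tfrac12\kappa(\sqrt n\,\xi_{n,m})-L\sqrt n\|P_n-P_n^m\|_\mu-o_{\mathsf P}(1).$$

If $Z_n\rightsquigarrow Z$, it follows that

$$\mathrm E[1\wedge\operatorname{dist}(Z,\mathbb K)]\ge\mathrm E[1\wedge\tfrac12\kappa(W_m)]-L\varepsilon_m.$$

Let $m\to\infty$. If $Z$ is tight, the choice of $\mathbb K$ makes the left-hand side arbitrarily small. Hence $\kappa(W)=0$ almost surely. Since $W$ has full support, $\kappa\equiv0$.

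Choose a countable set of directions that is dense in $\mathbb H$. For $\mu$-almost every $t$, $\kappa_t$ vanishes on this set, and then on all directions by (2.1). A direction $g$ at $P_t$ equals $h_t$ for $h(y)=g(y(t))$. So (D₉ˢ) holds at $P_t$ for these $t$. ∎

Part (i) applies to $sD$ and $D_B^J$ at every $P$ (Theorem A.4). For $hD$, part (ii) rules out a tight limit when the marginals have everywhere positive densities (Theorem A.3). In that case $\|Z_n\|$ converges in distribution although $Z_n$ has no tight limit.

### 5.3. Confidence bands

The distribution of $\Psi(W)$ can be estimated by subsampling, in the spirit of Politis and Romano [25]. Let $k=k_n\to\infty$ with $k/n\to0$. Form $\lfloor n/k\rfloor$ disjoint blocks of $k$ observations, with empirical measures $P^{(i)}$. Let $\hat c_n$ be the empirical $(1-\alpha)$-quantile of the variables

$$V_i=\sqrt k\,\sup_x|FD(x;P^{(i)})-FD(x;P_n)|.$$

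By (2.3), these suprema only require maximization over $\mathbb R^K$ and integration over $t$.

**Theorem 5.4.** *In the setting of Theorem 5.1, suppose that $\sigma(P)>0$ and that (2.2) holds at $P_t$ for $\mu$-almost all $t$. Then, for $0<\alpha<1/2$,*

$$\mathsf P\Big(|FD(x;P_n)-FD(x;P)|\le\hat c_n/\sqrt n\ \text{ for all }x\in\mathcal C\Big)\to1-\alpha.$$

*For a classical depth, the assumptions hold unless $\mu$-almost all $P_t$ are point masses.*

*Proof.* Let $F$ be the distribution function of $\Psi(W)$. By (2.2), $\Psi^-$ is sublinear and

$$\sigma(P)=\max_{h\in\mathbb U}\Psi^-(h).\tag{5.3}$$

Choose $h\in\mathbb U$ with $\Psi^-(h)>0$. The Hahn–Banach theorem gives a linear functional $\ell\le\Psi^-$ on $\mathbb B$ with $\ell(h)>0$. It is continuous, and $\ell(W)$ is centred normal with variance $\sum_j\ell(e_j)^2>0$. Hence $F(0)\le1/2$. By Theorem 5.1(iii), $F$ is continuous on $[0,\infty)$.

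Replacing $P_n$ by $P$ in the $V_i$ produces independent copies of $\sqrt k\,\Delta_k$. It changes each $V_i$ by at most $\sqrt k\,\Delta_n=o_{\mathsf P}(1)$. By Chebyshev's inequality and Theorem 5.1(ii), the empirical distribution function of the $V_i$ tends to $F(c)$ in probability at each $c>0$.

If $0<c_1<c_2$ and $F(c_1)<1-\alpha<F(c_2)$, then $\mathsf P(c_1\le\hat c_n\le c_2)\to1$. All limit points of the coverage probability therefore lie in $[F(c_1),F(c_2)]$. Both endpoints can be taken arbitrarily close to $1-\alpha$. The last assertion follows from Lemma 2.1 and Appendix A. ∎

## Appendix A. Results for particular depths

Measurability (D₇) of the classical depths follows from Theorems A.2, A.6, A.10 and A.16 of [22].

Let $\mathcal A_0$ be the countable VC class of closed halfspaces with rational coefficients. The indicator of any halfspace $\{y:\langle v,y\rangle\le c\}$ is a pointwise limit of indicators from $\mathcal A_0$. Indeed, take rational $v_k,c_k$ with $\|v_k-v\|\le k^{-2}$ and $1/k\le c_k-c\le2/k$. Thus $\|\nu\|_{\mathcal A_0}$ is the supremum of $|\nu(H)|$ over all closed halfspaces. The same argument applies to intersections of a bounded number of halfspaces.

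### A.1. Halfspace depth

For $x,v\in\mathcal C$, the time that a curve $y$ spends in a moving halfspace through $x$ is

$$\tau_{x,v}(y)=\mu\{t:\langle y(t)-x(t),v(t)\rangle\ge0\}.$$

**Theorem A.1.** *The depth $hD$ is concave and satisfies* (D₈) *with $L=1$. For every $P$,*

$$\sigma(P)^2=\lim_{\epsilon\downarrow0}\ \sup\big\{\operatorname{Var}\tau_{x,v}(X):\ x,v\in\mathcal C,\ P\tau_{x,v}\le FD(x;P)+\epsilon\big\}.$$

*Proof.* The depth is an infimum of the linear maps $Q\mapsto Q(H)$. This gives concavity, and (D₈) with $\mathcal A=\mathcal A_0$.

By Lemma 2.3, $FD(x;P')=\inf_{v\in\mathcal C}P'\tau_{x,v}$ for every $P'$. Put $\eta(x,v)=P\tau_{x,v}-FD(x;P)\ge0$. For a direction $h$,

$$\Lambda^-((1+sh)P)/s=\sup_{x,v}\{-P(h\tau_{x,v})-\eta(x,v)/s\}.$$

Let $\Psi_\epsilon(h)=\sup\{-P(h\tau_{x,v}):\eta(x,v)\le\epsilon\}$. The last display lies between $\Psi_\epsilon(h)-\epsilon/s$ and $\max\{\Psi_\epsilon(h),\sup|h|-\epsilon/s\}$. In the lower bound let $\epsilon\downarrow0$ first, and in the upper bound let $s\downarrow0$ first. This gives $\Psi^-(h)=\lim_{\epsilon\downarrow0}\Psi_\epsilon(h)$.

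Since $|P(h\tau_{x,v})|\le\|h\|_\mu$ for $h\in\mathbb H$, all $\Psi_\epsilon$ are $1$-Lipschitz. The convergence is therefore uniform on $\mathbb U$, which is compact in $\mathbb B$. Finally, $\sup_{h\in\mathbb U}\{-P(h\tau_{x,v})\}$ is the standard deviation of $\tau_{x,v}(X)$. The claim follows from (5.3), which only requires (2.2). ∎

**Example A.2.** Let the $K$ coordinates of $X$ be independent copies of a centred continuous Gaussian process. Suppose that its variance is positive $\mu$-almost everywhere and that its correlation function $R$ is nonnegative. Then

$$\sigma(P)^2=\frac1{2\pi}\iint\arcsin R(s,t)\,d\mu(s)\,d\mu(t).\tag{A.1}$$

To see this, let $N,N'$ be jointly normal and standardized, with correlation $r$. Plackett's identity [24] states that

$$\operatorname{Cov}(1\{N\ge a\},1\{N'\ge b\})=\int_0^r\varphi_\theta(a,b)\,d\theta,$$

where $\varphi_\theta\le(2\pi\sqrt{1-\theta^2})^{-1}$ is the standard bivariate normal density with correlation $\theta$. The covariance is thus at most $\arcsin|r|/(2\pi)$, with equality for $a=b=0$ and $r\ge0$. Nonzero projections of $X(s)$ and $X(t)$ have correlation at most $R(s,t)$ in absolute value, and times with $v(t)=0$ contribute no variance. So $\operatorname{Var}\tau_{x,v}(X)$ is at most the right-hand side of (A.1). Equality holds for $x=0$ and a constant $v\ne0$, and then $P\tau_{x,v}=1/2=FD(0;P)$.

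For Brownian motion and Lebesgue measure, $R(s,t)=\sqrt{s/t}$ for $s\le t$, and the double integral equals $\pi/4$. Hence $\sigma(P)^2=1/8$ and, for every $K$,

$$\limsup_{n\to\infty}\sqrt{\frac n{\log\log n}}\;\Delta_n=\frac12\quad\text{a.s.}$$

For constant curves $R\equiv1$ and $\sigma(P)=1/2$, so the bound $L/2$ in Theorem 5.1 is attained.

The finite-dimensional phenomenon behind the next result was noted by Massé [19].

**Theorem A.3.** *If $Q$ has an everywhere positive Lebesgue density, then $hD$ fails* (D₉ˢ) *at $Q$. Consequently, if $P_t$ has such a density for all $t$ in a Borel set of positive $\mu$-measure, then $Z_n$ has no tight weak limit in $\ell^\infty(\mathcal C)$.*

*Proof.* For unit vectors $v$, let $H_{u,v}=\{y:\langle y-u,v\rangle\ge0\}$. Let $V(u)$ be the set of minimizers of $v\mapsto Q(H_{u,v})$. Both $Q(H_{u,v})$ and $Q(g1_{H_{u,v}})$ are continuous in $(u,v)$. By compactness of the sphere, $hD(\cdot\,;Q)$ and $q_s(\cdot\,;Q,g)$ are continuous, and

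$$q_0(u;Q,g)=\min_{v\in V(u)}Q(g1_{H_{u,v}}).$$

Under (D₉ˢ), the function $b_g(u)=q_0(u;Q,g)+q_0(u;Q,-g)$ would be continuous for every direction $g$. It vanishes wherever $V(u)$ is a singleton.

Such points are dense. Moving from $u$ along $v\in V(u)$ strictly lowers the depth, so the depth is not constant on any open ball. Every open ball therefore meets the boundary of a nonempty set $G=\{hD(\cdot\,;Q)>\alpha\}$ with $\alpha>0$, which is open, bounded and convex. Boundary points of a convex body with a unique outer unit normal are dense in the boundary ([28], Sect. 2.2). At such a point $u$, every minimal halfspace has mass $\alpha$ and hence misses $G$. So $V(u)$ consists of that normal.

Let $u^*$ maximize the depth, and suppose that $V(u^*)=\{v\}$. Moving to $u^*-\epsilon v$ strictly increases $Q(H_{\cdot,v'})$ when $\langle v,v'\rangle>0$. For the other $v'$, these masses stay above $hD(u^*;Q)$ when $\epsilon$ is small, by compactness. This contradicts maximality. So there are two distinct minimal halfspaces $H,H'$ at $u^*$. For the direction $g=1_H-1_{H'}$ we have $Q(g1_H)>0>Q(g1_{H'})$. Thus $b_g(u^*)<0$, and $b_g$ is not continuous.

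The last assertion follows from Theorem 5.3(ii). ∎

### A.2. Simplicial depth and (modified) band depth

Both depths are convex combinations $D=\sum_{j=K+1}^Jc_jS_j$, with $J=K+1$ for $sD$. Put

$$\phi_j(u,z;Q)=\mathsf P(u\in\operatorname{co}(z,U_2,\dots,U_j)),\qquad\psi_x(y)=\sum_jj\,c_j\int\phi_j(x(t),y(t);P_t)\,d\mu(t).$$

**Theorem A.4.** *The depths $sD$ and $D_B^J$ satisfy* (D₈) *with $L=J$, and* (D₉ˢ) *at every $Q$ with a linear limit. For every $P$, the process $Z_n$ converges weakly in $\ell^\infty(\mathcal C)$ to a tight centred Gaussian process with covariance $\operatorname{Cov}(\psi_x(X),\psi_{x'}(X))$, and*

$$\sigma(P)^2=\sup_{x\in\mathcal C}\operatorname{Var}\psi_x(X).$$

*Proof.* For (D₈) we adapt the argument of Dümbgen [7]. Fix $u,z_2,\dots,z_j$. The set $\{z:u\in\operatorname{co}(z,z_2,\dots,z_j)\}$ is either $\mathbb R^K$ or $u+\operatorname{cone}(u-z_2,\dots,u-z_j)$. The cone has at most $2^J$ facets, and its span is an intersection of at most $2K$ halfspaces. Let $\mathcal A$ consist of the intersections of at most $2^J+2K$ members of $\mathcal A_0$. This is a countable VC class ([31], Lem. 2.6.17). Replacing the factors of $Q^{\otimes j}$ by $Q'$ one at a time gives

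$$|S_j(u;Q)-S_j(u;Q')|\le j\|Q-Q'\|_{\mathcal A}.$$

Expanding the density $\prod_{i\le j}(1+sg(U_i))$ gives, uniformly in $u$,

$$q_s(u;Q,g)=\sum_jj\,c_j\,Q\big(g\,\phi_j(u,\cdot\,;Q)\big)+O(s).\tag{A.2}$$

So Theorem 5.3(i) applies, with $\Gamma(h)(x)=P(h\psi_x)$ and $\Psi(h)=\sup_x|P(h\psi_x)|$. The covariance follows from Parseval's identity. Maximizing over $h\in\mathbb U$ gives $\sigma(P)$. ∎

### A.3. Fraiman–Muniz depth and (modified) half-region depth

**Theorem A.5.** *The depth $D_{FM}$ is concave and satisfies* (D₈) *with $L=1$.*

*Proof.* It is a concave $1$-Lipschitz function of $Q((-\infty,u])$. ∎

**Remark A.6.** The modified half-region depth [17] is the minimum of $\int P_t([x(t),\infty))\,d\mu(t)$ and $\int P_t((-\infty,x(t)])\,d\mu(t)$. It is concave in $P$ and satisfies (5.1) with $L=1$. The monotonicity argument of Lemma 2.1, with $x$ in place of $u$, shows that its uniform error $\Lambda$ has a directional derivative $\Psi$ at every $P$. The proof of Theorem 5.1 uses nothing further, so its conclusions (i)–(iii) hold for this depth too.

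### A.4. Positivity of the constant

**Theorem A.7.** *Let $D$ be a classical depth. If $\mu$-almost all $P_t$ are point masses, then $\Delta_n=0$ almost surely. Otherwise $\sigma(P)>0$.*

*Proof.* The first claim follows from $\mathrm E\Delta_n\le\int\mathrm E\,\delta_n(P_t)\,d\mu(t)$.

Suppose that $\sigma(P)=0$. For a classical depth, $D(u;Q')-D(u;Q)\to0$ as $\|u\|\to\infty$, so $\dot D_Q^\pm\ge0$. Hence, for each direction $h$, $\dot D^\pm_{P_t}(h_t)=0$ for $\mu$-almost all $t$. The argument closing the proof of Theorem 5.3 shows that, for $\mu$-almost all $t$, $q_s(u;P_t,g)\to0$ for all $u$ and all directions $g$. It remains to show that this cannot happen at a measure $Q$ that is not a point mass.

*Halfspace depth.* There is a point $u$ with $p=hD(u;Q)\ge1/(K+1)$, by the centerpoint theorem [27]. Here $p<1$, since $Q\ne\delta_u$. Take halfspaces $H_k\ni u$ with $Q(H_k)\to p$. Indicators of halfspaces are totally bounded in $L^2(Q)$, so along a subsequence $1_{H_k}\to1_B$ with $Q(B)=p$. For $g=p-1_B$ we get $q_s(u;Q,g)\le-p(1-p)$.

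*Fraiman–Muniz depth.* Choose $u$ with $p=Q((-\infty,u])\in(0,1)$, and let $g=1_{(-\infty,u]}-p$. Then $|q_s(u;Q,g)|=p(1-p)$ for small $s$.

*Simplicial and band depths.* For $g=1_B-Q(B)$, (A.2) gives

$$q_0(u;Q,g)=\sum_jc_j\beta_j,\qquad\beta_j=j\int_B\phi_j(u,z;Q)\,dQ(z)-jQ(B)S_j(u;Q).$$

If $Q$ has an atom $u$, take $B=\{u\}$. Some ball not containing $u$ has positive mass, so $S_j(u;Q)<1$. Then $\beta_j=jQ(B)(1-S_j(u;Q))>0$.

If $Q$ has no atoms, then $U_1\ne U_2$ almost surely. By Fubini's theorem, $\langle v,U_1-U_2\rangle\ne0$ almost surely for some $v$, so $\langle v,U_1\rangle$ has no atoms. Hence there is a closed halfspace $B$ with $0<Q(B)<1/J$. Let $F$ be an affine subspace of least dimension $d$ with $Q(B\cap F)>0$. Then $d+1$ independent points from $Q(\cdot\mid B\cap F)$ are almost surely affinely independent, so their hull has positive $d$-dimensional volume. By Fubini's theorem, some $u\in B$ is covered by this hull with positive probability. Thus $S_j(u;Q)>0$ for all $j\ge K+1$. A hull containing $u$ must have a vertex in $B$, so $S_j(u;Q)\le j\int_B\phi_j(u,z;Q)\,dQ(z)$. It follows that $\beta_j\ge(1-jQ(B))S_j(u;Q)>0$. ∎

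## Appendix B. Proof of Theorem 3.1

We use three standard properties of a countable VC class $\mathcal A$ ([31], Thms. 2.5.2, 2.6.4, 2.14.1 and Cor. 2.3.12). First, its indicators are totally bounded in $L^2(Q)$ for every $Q$. Second,

$$M:=\sup_{Q,n}\sqrt n\,\mathrm E\|Q_n-Q\|_{\mathcal A}<\infty.\tag{B.1}$$

Third, $\lim_{\delta\downarrow0}\limsup_n\omega_n(\delta;Q)=0$ for every $Q$, where

$$\omega_n(\delta;Q)=\sqrt n\,\mathrm E\sup\big\{|(Q_n-Q)(1_A-1_{A'})|:A,A'\in\mathcal A,\ Q(A\triangle A')<\delta\big\}.$$

**Part (i)**

By (B.1) and Fubini's theorem, $\sqrt n\,\mathrm E\|P_n-P\|_\mu\le M$. Replacing one observation changes $\|P_n-P\|_\mu$ by at most $1/n$. The bounded differences inequality ([3], Thm. 6.2) gives the claim.

**Part (ii)**

Put $f_{t,A}(y)=1\{y(t)\in A\}$ and $r_{t,A}=f_{t,A}-E_mf_{t,A}$, with $E_mf_{t,A}=0$ on null cells. The function $r_{t,A}(y)$ is Borel in $(t,y)$, centred under $P$, and bounded by one in absolute value. Moreover,

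$$\|P_n-P_n^m\|_\mu=\int\sup_{A\in\mathcal A}|P_nr_{t,A}|\,d\mu(t).\tag{B.2}$$

Let $\rho_m(t)=\sup_A\|r_{t,A}\|_2$. The contractions $E_m$ converge strongly to the identity on $L^2(P)$, hence uniformly on totally bounded sets. So $\rho_m(t)\to0$ for every $t$.

For bounded $f$, the variable $(P_n-P)E_mf$ is the conditional expectation of $(P_n-P)f$ given the cells of $\pi_m$ containing $X_1,\dots,X_n$. By Jensen's inequality, for every countable uniformly bounded class $\mathcal G$,

$$\mathrm E\sup_{f\in\mathcal G}|(P_n-P)E_mf|\le\mathrm E\sup_{f\in\mathcal G}|(P_n-P)f|.\tag{B.3}$$

In particular,

$$\gamma_{n,m}(t):=\sqrt n\,\mathrm E\sup_A|P_nr_{t,A}|\le2M.\tag{B.4}$$

Fix $t$ and $\delta>0$. Choose $A_1,\dots,A_N\in\mathcal A$ such that each $A\in\mathcal A$ satisfies $P_t(A\triangle A_j)<\delta$ for some $j$. For this $j$ write

$$r_{t,A}=(f_{t,A}-f_{t,A_j})-E_m(f_{t,A}-f_{t,A_j})+r_{t,A_j}.$$

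Apply $P_n-P$, use (B.3) for the middle term, and note that $\sqrt n\,\mathrm E|P_nr_{t,A_j}|\le\rho_m(t)$. This gives

$$\gamma_{n,m}(t)\le2\omega_n(\delta;P_t)+N\rho_m(t).$$

Let $n\to\infty$, then $m\to\infty$, then $\delta\downarrow0$. We obtain $\lim_m\limsup_n\gamma_{n,m}(t)=0$ for every $t$. No uniformity in $t$ is needed: by (B.2), (B.4), Fatou's lemma and dominated convergence,

$$\varepsilon_m\le\int\limsup_n\gamma_{n,m}(t)\,d\mu(t)\xrightarrow[m\to\infty]{}0.$$

**Part (iii)**

Put $\rho_m=\int\rho_m(t)\,d\mu(t)$, which tends to zero by dominated convergence. For $h\in\mathbb H$,

$$|P((h-E_mh)f_{t,A})|=|P(h\,r_{t,A})|\le\rho_m(t)\|h\|_2.$$

Taking the supremum over $A$ and integrating gives the first assertion.

Now fix $m$ and put $Y_n=n\|P_n-P_n^m\|_\mu$. Take a countable algebra generating the Borel sets of $[0,1]$. Let $\mathcal G$ be the countable class of functions

$$g=\sum_{j=1}^k\theta_j\int_{I_j}r_{t,A_j}\,d\mu(t),$$

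where $k\ge1$, $\theta_j=\pm1$, $A_j\in\mathcal A$, and $I_1,\dots,I_k$ is a partition of $[0,1]$ from this algebra. Each $g$ satisfies $Pg=0$ and $|g|\le1$. By Minkowski's inequality, $\|g\|_2\le\rho_m$.

We have $Y_n=\sup_{g\in\mathcal G}\sum_{i\le n}g(X_i)$. The inequality $\ge$ follows from (B.2). For the reverse, fix the sample and use monotone convergence to restrict (B.2) to finitely many sets $A$. Partition $[0,1]$ according to the maximizing set and sign, and approximate this partition in $\mu$-measure by one from the algebra.

Bousquet's inequality ([4]; [3], Thm. 12.5) applies to such a supremum of centred functions, bounded by one and with variances at most $\rho_m^2$. It states that

$$\log\mathrm Ee^{\lambda(Y_N-\mathrm EY_N)}\le v_N(e^\lambda-1-\lambda),\qquad\lambda\ge0,\quad v_N=N\rho_m^2+2\mathrm EY_N.$$

Here $\mathrm EY_N\le2M\sqrt N$ by (B.4). As a supremum of martingales, $(Y_n)$ is a submartingale. Apply Doob's inequality to $e^{\lambda Y_n}$, use $e^\lambda-1-\lambda\le\lambda^2/(2(1-\lambda/3))$ for $0\le\lambda<3$, and optimize over $\lambda$. This yields

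$$\mathsf P\Big(\max_{n\le N}Y_n>2M\sqrt N+\sqrt{2v_Nz}+z/3\Big)\le e^{-z},\qquad z>0.$$

Take $N=2^j$ and $z=2\log j$. By the Borel–Cantelli lemma, almost surely,

$$\max_{n\le2^j}Y_n\le(2\rho_m+o(1))\sqrt{2^j\log j}\qquad(j\to\infty).$$

For $2^{j-1}<n\le2^j$ we have $na_n\ge(1+o(1))\sqrt{2^j\log j}$. Hence $\limsup_nY_n/(na_n)\le2\rho_m$ almost surely. ∎
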